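# Iterative learning from positive data and imprecise counters

Claude

*Autonomous unpublished manuscript*

**Keywords:** Inductive inference, Language learning, Iterative learning, Counters

## Abstract

An iterative learner with a counter receives, with each positive example, a number that carries information about the current iteration. Kötzing showed that six natural types of counter give exactly two levels of learning power, separated by strict monotonicity. We give an exact criterion for comparing any two computable counters whose values yield an upper bound on the iteration number. All of these counters lie between his two levels.

For computable, monotone and unbounded counters, learning power is determined by the limit superior of the number of times a value is shown, and different limits give different powers. A computable counter is as powerful as the iteration number itself iff it is eventually injective. Computable counters that stay within 1 of the iteration number give exactly five powers, which form a chain, while those that stay within 2 realize every countable partial order. Finally, counter types give continuum many powers between the two known levels.

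## 1. Introduction

In Gold's model of language learning [2], a learner reads a listing of a computably enumerable set of natural numbers and makes a conjecture after each item. It succeeds if, on every listing, its conjectures stabilize on a program for the set. An *iterative* learner [12,10] computes each conjecture from the preceding one and the current item alone. It can record data in its conjecture, but every such record is a mind change, and only finitely many mind changes are allowed.

Case and Moelius [1] showed that iterative learners become more powerful when they are also told the iteration number. To find the cause, Kötzing [8] replaced the iteration number $i$ by $c(i)$, for a function $c:\mathbb N\to\mathbb N$ called a *counter*. A *counter type* is a set $R$ of counters, and the learner has to succeed with each of them. We write $\mathbf{It}[R]$ for the collection of classes learnable in this way, and $\mathbf{It}[c]$ if $R=\{c\}$.

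The main result of [8] sorts six counter types into two groups of equal power. The weaker group contains the type $\vec{\mathrm R}$ of monotone unbounded counters. The stronger group consists of the type $\vec{\mathrm R}^!$ of strictly monotone counters and the type $\mathrm{Id}$ containing only the identity. The intuitive explanation offered for the gap is that a strictly monotone counter bounds the number of items already presented.

Other work gives iterative learners negative counterexamples together with the number of elements seen [4], varies the admissible texts and updates [5], or replaces conjectures by memory states [9]. Bounded memory has also been studied for language generation [6]. To our knowledge, no counter with a power strictly between the two groups of [8] has been exhibited before.

This paper determines the relative power of *all* computable counters that bound the number of items presented. Call a computable counter $c$ *bounding* if an upper bound on $i$ can be computed from $c(i)$. Renaming its values, we may assume that they are $0,1,2,\dots$ and that their last occurrences are at positions $\ell(0)<\ell(1)<\cdots$. Our main result is the following (Theorem 4.2).

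> For such a counter $c$ and any computable counter $d$, we have $\mathbf{It}[c]\subseteq\mathbf{It}[d]$ iff there are a number $n$ and a partial computable $f$, defined on all $d(j)$ with $j\ge n$, such that, for all $j\ge n$ and all $a$,
> $$\bigl|\{i \mid n\le i<j,\ f(d(i))\ge a\}\bigr|\ \le\ \bigl|\{t\mid t<\ell(f(d(j))),\ c(t)\ge a\}\bigr|.$$

The condition mentions neither learners nor languages. To see what it yields, consider the following counter types:

(i) upper bounds: $\mathrm R_{\ge}=\{c\mid\forall i\colon c(i)\ge i\}$;

(ii) monotone upper bounds: $\vec{\mathrm R}_{\ge}=\vec{\mathrm R}\cap\mathrm R_{\ge}$;

(iii) monotone, with each value shown at most $k\ge1$ times: $\vec{\mathrm R}_k=\{c\in\vec{\mathrm R}\mid\forall v\colon|c^{-1}(v)|\le k\}$.

Note that $\vec{\mathrm R}_1=\vec{\mathrm R}^!$. The separation between the two groups of [8] expands into an infinite chain of proper inclusions (Theorem 4.5):

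$$\mathbf{It}[\vec{\mathrm R}]\subset\mathbf{It}[\mathrm R_\ge]\subset\mathbf{It}[\vec{\mathrm R}_\ge]\subset\cdots\subset\mathbf{It}[\vec{\mathrm R}_3]\subset\mathbf{It}[\vec{\mathrm R}_2]\subset\mathbf{It}[\vec{\mathrm R}_1]=\mathbf{It}[\mathrm{Id}].$$

Thus an upper bound does help, but it accounts for only the first step. Even hiding the last binary digit of the iteration number costs learning power. Furthermore, every computable, monotone and unbounded counter has the power of $\vec{\mathrm R}_\ge$ or of one of the $\vec{\mathrm R}_k$ (Theorem 4.4).

Section 2 fixes the definitions. Section 3 proves that our condition is necessary. Section 4 proves that it is sufficient and derives the chain. Section 5 contains the proofs for Section 1.1.

### 1.1. Counters with small errors

The *error* of a counter $c$ is $\sup_i|c(i)-i|$. For computable counters of small error we obtain the following picture.

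| Error at most | Learning powers, ordered by inclusion |
|---|---|
| 0 | one power |
| 1 | a chain of exactly five powers (Theorem 5.1) |
| 2 | every countable partial order embeds (Corollary 5.3) |

In particular, there are incomparable computable counters, and 2 is the least error that admits them. The counters used for the last row are variations of the sequence $1,0,2,1,3,2,\dots$. Their values interlock, which forces the function $f$ of the criterion to be eventually a translation. By collecting such counters into types, we also embed the full power set of $\mathbb N$ between the two groups of [8] (Corollary 5.4).

## 2. Mathematical preliminaries

For computability theory we refer to [11]. We let $\mathbb N=\{0,1,\dots\}$ and use $\subset$ for proper inclusion. Intervals such as $[m,n)$ consist of integers, and *monotone* means non-decreasing. $W_e$ is the $e$th computably enumerable (c.e.) set in an acceptable numbering. By padding, an index can carry any finite piece of additional information in an effectively recoverable way.

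A *text* is a function $T:\mathbb N\to\mathbb N\cup\{\#\}$, where $\#$ is a pause. The *content* of a finite or infinite sequence is the set of numbers occurring in it, and $T$ is a text *for* its content. We write $T[j]$ for $T(0),\dots,T(j-1)$ and $\mathrm{len}(\sigma)$ for the length of $\sigma$. For a counter $c$, the type $\mathrm{Sub}(c)$ consists of all infinite subsequences of $c$, computable or not.

### 2.1. Learning criteria

A *learner* $h$ consists of an initial conjecture $h(\emptyset)$ and a partial computable function $h(e,x,z)$ of a conjecture, an item and a counter value. Conjectures are natural numbers. The symbol ? of [8], meaning no change of hypothesis, is not needed here, since an iterative learner can repeat its previous conjecture. For a counter $c$, let

$$h^c(\emptyset)=h(\emptyset),\qquad h^c(\sigma x)=h\bigl(h^c(\sigma),x,c(\mathrm{len}(\sigma))\bigr).$$

We say that $h$ *learns $L$ with $c$* if, for every text $T$ for $L$, all $h^c(T[j])$ are defined and almost all of them equal one index for $L$. In that case $h^c(\sigma)$ is defined whenever $\mathrm{content}(\sigma)\subseteq L$. A class $\mathcal L$ is in $\mathbf{It}[R]$ if a single learner learns each $L\in\mathcal L$ with each $c\in R$. This criterion is called $\mathbf{TxtCtr}[R]\mathbf{ItEx}$ in [8]. Iterative learning without a counter is denoted $\mathbf{TxtItEx}$.

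A learner can rename counter values before using them. Hence, for partial computable $f$,

$$(\forall d\in S\colon f\circ d\in R)\quad\Rightarrow\quad\mathbf{It}[R]\subseteq\mathbf{It}[S].\tag{1}$$

In particular, $S\subseteq R$ implies $\mathbf{It}[R]\subseteq\mathbf{It}[S]$, and $\mathbf{It}[c]\subseteq\mathbf{It}[\mathrm{Id}]$ for all computable $c$.

Let $\mathrm R_{\sup=\infty}$ be the type of all unbounded counters. We use the following result only to place $\vec{\mathrm R}$ at the bottom of our chain.

**Theorem 2.1** (Kötzing [8, Theorems 4.1–4.3]). $\mathbf{TxtItEx}\subset\mathbf{It}[\mathrm R_{\sup=\infty}]=\mathbf{It}[\vec{\mathrm R}]$.

### 2.2. Bounding counters and capacities

A computable counter $c$ is *bounding* if there is a partial computable $u$ such that $u(c(i))$ is defined and at least $i$, for all $i$. Every computable counter that is injective, has finite error, or is monotone and unbounded is bounding.

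A computable counter $c$ is *normal* if each $v\in\mathbb N$ has a last occurrence $\ell(v)$ in $c$, and $\ell$ is computable and strictly increasing. For normal $c$ we have $t\le\ell(c(t))$, and therefore

$$t\ge\ell(v)\ \Rightarrow\ c(t)\ge v.\tag{2}$$

**Lemma 2.2.** *For each bounding $c$ there are a normal counter $\hat c$ and a partial computable injection $f$ with $\hat c=f\circ c$. Moreover, $\mathbf{It}[\hat c]=\mathbf{It}[c]$.*

**Proof.** We can decide whether $t$ is the last occurrence of $c(t)$ by inspecting $c$ up to position $u(c(t))$. There are infinitely many such $t$; let $\ell$ list them in increasing order. Then $c\circ\ell$ is a computable bijection from $\mathbb N$ onto the range of $c$. Let $f$ be its inverse, and apply (1) in both directions. □

We call $\hat c$ the *normal form* of $c$.

A *capacity* is a computable function $N:\mathbb N^2\to\mathbb N$ that is monotone in its second argument. A sequence $(z_j)_{j\ge n}$ *obeys* $N$ if

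$$\forall j\ge n\ \forall a\colon\quad|\{i\in[n,j)\mid z_i\ge a\}|\le N(a,z_j).\tag{3}$$

We let $\mathrm R_N$ be the type of all counters that obey $N$, with $n=0$. A counter $d$ *fits* $N$ if there are $n$ and a partial computable $f$ such that $(f(d(j)))_{j\ge n}$ is defined and obeys $N$.

The capacity of a normal counter $c$ is

$$N_c(a,v)=|\{t<\ell(v)\mid c(t)\ge a\}|.$$

For an arbitrary bounding counter $c$ we put $N_c=N_{\hat c}$.

**Lemma 2.3.** *Let $N$ be a capacity and $c$ a normal counter.*

(i) *If $(z_j)_{j\ge n}$ obeys $N$, then $j-n\le N(0,z_j)$ for all $j\ge n$. The sequence tends to infinity and takes each value $v$ at most $N(v,v)+1$ times.*

(ii) *Every subsequence of $c$ obeys $N_c$.*

(iii) *If $c$ is monotone, then any sequence obeying $N_c$ is monotone and takes each value $v$ at most $|c^{-1}(v)|$ times.*

**Proof.** For (i), take $a=0$ and $a=z_j$ in (3). For (ii), the terms preceding a term $v$ of the subsequence come from distinct positions below $\ell(v)$. For (iii), note that $N_c(v+1,v)=0$ and $N_c(v,v)=|c^{-1}(v)|-1$. □

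## 3. Separations by capacities

In this section we turn any failure to fit a capacity into a class of languages. The outer structure of the argument comes from the proof of [8, Theorem 4.6]: an opponent either changes its mind infinitely often or overlooks data, and the successful learner uses its counter to time-bound a simulation of the opponent. The new ingredient is a scale of data *levels*, which lets us read off a renaming $f$ from the opponent's behavior.

**Theorem 3.1.** *Let $N$ be a capacity and $d$ a computable counter that does not fit $N$. Then*

$$\mathbf{It}[\mathrm R_N]\setminus\mathbf{It}[d]\ne\emptyset.$$

**Proof.** We first describe the idea. Our learner waits until it receives a datum whose level exceeds the current counter value. Suppose it has the identity counter. It passes over a datum of level $v$ only at a time $\ge v$, and reacts to a datum of level $v+1$ only at a time $\le v$. So it never passes over the first and later reacts to the second. An opponent who sees the same counter value twice can be made to do exactly this, provided $v+1$ is the least level to which it reacts. In general, these thresholds define a function $f$, and a violation of (3) lets us hide more data from the opponent than can be hidden from our learner. Special data called *probes* deal with opponents that have no threshold.

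Let $g_0,g_1,\dots$ be an effective list of all learners. We code the formal expressions

$$x(e,s,z,v,r)\qquad\text{and}\qquad y(e,s,z),$$

with arguments from $\mathbb N$, effectively and bijectively by the positive integers. We call $e$ the *owner* and $s$ the *stage* of such a datum. The *level* of $x(e,s,z,v,r)$ is $v$.

The data $y(e,s,z)$ are the probes. Construction $e$ below may *dismiss* a probe with owner $e$. The level of that probe is then the number of computation steps that the construction has performed so far. A probe that is never dismissed has level $\infty$. Given a datum and a number $v$, we can decide whether the level exceeds $v$: for a probe, run its owner's construction for $v$ steps.

*Construction $e$.* Write $g=g_e$. We build sequences $\sigma_s$ and $\tau_s$ of equal length. Both $\sigma_1$ and $\tau_1$ consist of the single datum $x(e,0,0,0,0)$.

In stage $s\ge1$, let $n=\mathrm{len}(\sigma_s)$, compute $q=g^d(\sigma_s)$, and start with an empty function $f$. For $j=n,n+1,\dots$, put $z=d(j)$ and do the following.

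1. If $g(q,\#,z)\ne q$, end the stage with $w=\#$ and $I=\emptyset$.

2. If $f(z)$ is not yet defined, do (a) and (b).

   (a) If $g(q,y(e,s,z),z)=q$, *halt* the whole construction. Otherwise dismiss $y(e,s,z)$, and let $\lambda$ be its level.

   (b) The *candidates* for $z$ are $y(e,s,z)$ and all $x(e,s,z,v,r)$ with $v<\lambda$ and $r\le N(0,v)$. Evaluate $g(q,\cdot,z)$ on all of them. Let $w_z$ be a candidate of least level with $g(q,w_z,z)\ne q$; there is one by (a). If $w_z$ has level $0$, end the stage with $w=w_z$ and $I=\emptyset$. Otherwise define $f(z)$ to be the level of $w_z$ minus $1$.

3. If, for some $a$, the set $I=\{i\in[n,j)\mid f(d(i))\ge a\}$ has more than $N(a,f(z))$ elements, take the least such $a$ and end the stage with $w=w_z$ and this $I$.

The test in step 3 is decidable, as $I$ is empty once $a$ exceeds all current values of $f$. If a computation of $g$ diverges, the construction runs forever without further effect.

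When the stage ends at $j$, its *hidden data* are

$$x\bigl(e,s,d(i),f(d(i)),i-n\bigr)\qquad(i\in I).$$

They are pairwise distinct because of their last argument. Let $\rho$ be the sequence of length $j-n$ with the hidden datum for $i$ at position $i-n$, for each $i\in I$, and pauses elsewhere. Put

$$\sigma_{s+1}=\sigma_s\,\#^{j-n}\,w,\qquad\tau_{s+1}=\tau_s\,\rho\,w,$$

and go to stage $s+1$.

Let $A_e$ be the union of the contents of all defined $\sigma_s$. This set is uniformly c.e., nonempty, and contains at most one datum of each stage. If the construction halts at the probe $y(e,s,z)$, let

$$B_e=\mathrm{content}(\tau_s)\cup\{y(e,s,z)\}.$$

In this case $A_e=\mathrm{content}(\sigma_s)\subset B_e$. Finally, let

$$\mathcal L=\{\mathbb N\}\cup\{A_e\mid e\in\mathbb N\}\cup\{B_e\mid\text{construction }e\text{ halts}\}.$$

**Claim 1.** $\mathcal L\notin\mathbf{It}[d]$.

**Proof.** Suppose $g=g_e$ learns $\mathcal L$ with $d$. Then $g^d$ is total, since $\mathbb N\in\mathcal L$. When a stage reaches $j$, step 1 has established that $g^d(\sigma_s\#^{j-n})=q$. Thus every computation of $g$ in construction $e$ converges.

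Each stage that is started ends or halts. Otherwise it would define a partial computable $f$ on all $d(j)$ with $j\ge n$, and step 3 would never apply. This would mean that $d$ fits $N$.

Every stage that ends adds a mind change of $g$ to $\sigma_s$. If there were infinitely many stages, $g$ would not converge on the text $\bigcup_s\sigma_s$ for $A_e$. Hence the construction halts.

Next we show by induction that $g^d(\sigma_s)=g^d(\tau_s)$. Consider a stage that ends, and let $i\in I$. Step 3 did not apply at $i$, so taking $a=0$ gives $i-n\le N(0,f(d(i)))$. The hidden datum for $i$ has smaller level than $w_{d(i)}$. It was therefore a candidate for $d(i)$, and, by the choice of $w_{d(i)}$, it leaves $q$ unchanged at counter value $d(i)$. The pauses in $\rho$ also leave $q$ unchanged, by step 1. So $g^d(\tau_s\rho)=q=g^d(\sigma_s\#^{j-n})$, which gives the induction step.

Let the construction halt in stage $s$ at $j$. By steps 1 and 2(a), the conjectures of $g$ on

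$$\sigma_s\,\#^{j-n}\,\#\,\#^\infty\qquad\text{and}\qquad\tau_s\,\#^{j-n}\,y(e,s,d(j))\,\#^\infty$$

agree from position $n$ on. These are texts for the different languages $A_e$ and $B_e$, a contradiction. □

**Claim 2.** $\mathcal L\in\mathbf{It}[\mathrm R_N]$.

**Proof.** For finite $D$, let $V_{e,D}=B_e$ if construction $e$ halts and $D\not\subseteq A_e$, and let $V_{e,D}=A_e$ otherwise. These sets are uniformly c.e. Indeed, we enumerate $A_e$, and if the construction halts, we know both finite sets $A_e\subset B_e$ and can test $D$.

Our learner $h$ keeps a state in its conjecture by padding. On seeing $0$ it conjectures $\mathbb N$ and never changes again. As $0$ belongs to no other language of $\mathcal L$, it remains to describe $h$ on nonzero data.

The first datum reveals an owner $e$. The learner enters state $(e,\emptyset)$ and processes this and all later data as follows. In state $(e,D)$ it conjectures $V_{e,D}$, and it adds the current datum to $D$ if

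- $D=\emptyset$ and the level of the datum exceeds the current counter value; or
- $D\ne\emptyset$ and the datum has the same stage as the elements of $D$.

In all other cases, including pauses, it keeps its state.

On a text for $A_e$ we always have $D\subseteq A_e$ and $|D|\le1$. So $h$ learns $A_e$ with any counter.

Now consider a text for $B_e$ and a counter $c\in\mathrm R_N$. The learner converges, since $B_e$ is finite and $D$ only grows. We have to show that $D$ receives an element outside $A_e$. As $B_e$ contains a probe of level $\infty$, there is a first position $t$ at which some datum $w$ enters $D$. If $w\notin A_e$, we are done.

Suppose $w\in A_e$. Its level is positive, so $w=w_z$ for a stage that ended in step 3. Let $f$, $a$ and $I$ be as at the end of that stage. The level of $w$ is $f(z)+1$, whence $c(t)\le f(z)$.

The hidden data of this stage belong to $B_e$. They differ from $w$, because a hidden datum with third argument $z$ has level $f(z)$. Since $w$ is the only element of $A_e$ of this stage, they lie outside $A_e$.

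Each hidden datum has level at least $a$. If it occurs at a position $t'<t$, then it does not enter $D$ there, so $c(t')\ge a$. The number of such positions is at most

$$N(a,c(t))\le N(a,f(z))<|I|.$$

Thus some hidden datum of this stage occurs after position $t$, and it is added to $D$. □

The two claims prove the theorem. □

As a first application, we can recognize the bounding counters by their learning power.

**Corollary 3.2.** *A computable counter $d$ is bounding iff $\mathbf{It}[\mathrm R_\ge]\subseteq\mathbf{It}[d]$.*

**Proof.** If $d$ is bounding, use (1). Conversely, $\mathrm R_\ge=\mathrm R_N$ for $N(a,v)=v$. By Theorem 3.1, $d$ fits $N$, so there are $n$ and a partial computable $f$ with $j\le n+f(d(j))$ for all $j\ge n$. Put $u(z)=n$ for the finitely many values $z$ that occur only before position $n$, and $u(z)=n+f(z)$ otherwise. □

## 4. Comparison of counters

We now prove the converse of Theorem 3.1 for the capacities $N_c$ (Theorem 4.1). Together they give the main result (Theorem 4.2). The rest of the section applies it to the identity and to monotone counters.

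The proof uses devices from [8, Theorems 4.3 and 4.5]: trying a datum with several counter values, recording a position in the conjecture, and filling gaps with pauses. Here the data that have been forgotten must in addition be rearranged to fit the simulated counter. Condition (3) is Hall's condition [3] for this assignment.

**Theorem 4.1.** *Let $c$ be normal, $f$ partial computable and $n\in\mathbb N$. Let $S$ be the type of all counters $d$ for which $(f(d(j)))_{j\ge n}$ is defined and obeys $N_c$. Then*

$$\mathbf{It}[c]\subseteq\mathbf{It}[S].$$

**Proof.** Let $h$ learn $\mathcal L$ with $c$. The new learner $h'$ works in rounds. In each round it first stores enough items to make up for the positions of $c$ that the simulation has already used. It then watches for an opportunity to make $h$ change its mind, and forgets all data that offer none.

Put

$$\mu(t)=\max_{t'\le t}c(t'),\qquad J(z)=[\ell(z),\,2\ell(z)+n],\qquad m(z)=\mu(2\ell(z)+n).$$

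By (2),

$$t\in J(z)\ \Rightarrow\ z\le c(t)\le m(z).\tag{4}$$

A state of $h'$ is a tuple $(e,b,Q,r)$, padded into an index for $W_e$. Here $e$ is a conjecture of $h$, $b$ is the length of the simulated input, $Q$ is a finite set of stored data, and $r$ controls how long data will still be stored. The first round begins in state $(h(\emptyset),0,\emptyset,n)$. Write $z_j=f(d(j))$ for $j\ge n$. In step $j$, on the item $x$, the learner lets $Q'=(Q\cup\{x\})\setminus\{\#\}$ and acts as follows.

*Storing step ($r>0$).* Replace $Q$ by $Q'$. If $b=0$, decrease $r$ by $1$. If $b>0$, decrease $r$ by $1$ only if $z_j\ge\mu(b)$.

*Watching step ($r=0$).*

(a) Compute $h(e,\#,c(t))$ for $t=b,b+1,\dots,\ell(m(z_j))$, in this order. At the first $t$ with a result other than $e$, let $y=\#$ and go to (c).

(b) If there is no such $t$, look for $y\in Q'$ and $v\in[z_j,m(z_j)]$ with $h(e,y,v)\ne e$. If there is such a pair, take the first one, let $t=\ell(v)$ and go to (c). Otherwise keep the state $(e,b,Q,0)$; we call such a step *silent*.

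(c) Let $\rho$ consist of $y$ followed by the elements of $Q'$ in increasing order. Run $h$ from $e$ on $\rho$ with the counter values $c(t),c(t+1),\dots$, obtaining $e'$. Let $b'=t+\mathrm{len}(\rho)$, and begin a new round in state $(e',b',\emptyset,b')$.

The first $n$ steps are storing steps with $b=0$, so $z_j$ is used only for $j\ge n$. The learner needs only the value $d(j)$, not $j$ itself.

Fix $L\in\mathcal L$, a text $T$ for $L$ and $d\in S$. By Lemma 2.3(i), $z_j$ tends to infinity, so each round has only finitely many storing steps. The same lemma gives $j-n\le N_c(0,z_j)=\ell(z_j)$, that is,

$$|J(z_j)|\ge j+1.\tag{5}$$

In the following claims we consider one round, with parameters $e$ and $b$. We let $j_0$ be its first step and $j_1$ its first watching step.

**Claim 1.** *For each watching step $j$ of the round, $b\le\ell(z_j)$ and, for all $a$,*

$$|\{i\in[j_1,j)\mid z_i\ge a\}|\le|\{t\in[b,\ell(z_j))\mid c(t)\ge a\}|.$$

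**Proof.** We have $|\{t<b\mid c(t)\ge a\}|\le|\{i\in[n,j_1)\mid z_i\ge a\}|$. Indeed, the left side is $0$ if $b=0$ or $a>\mu(b)$, and otherwise the storing steps of the round supply $b$ indices with $z_i\ge\mu(b)\ge a$. With (3) we get

$$|\{t<b\mid c(t)\ge a\}|+|\{i\in[j_1,j)\mid z_i\ge a\}|\le|\{t<\ell(z_j)\mid c(t)\ge a\}|.$$

Taking $a=0$ shows $b\le\ell(z_j)$. Subtracting the first term gives the rest. □

**Claim 2.** *Suppose the round reaches (c) in step $j$ with position $t$, and let $I=[j_1,j)$. Then there is an injection $\pi:I\to[b,t)$ with $z_i\le c(\pi(i))\le m(z_i)$ for all $i\in I$.*

**Proof.** Assume $I\neq\emptyset$. We first show that, for all $a$,

$$|\{i\in I\mid z_i\ge a\}|\le|\{p\in[b,t)\mid c(p)\ge a\}|.\tag{6}$$

If $t$ comes from (b), then $t\ge\ell(z_j)$ and Claim 1 applies. If $t$ comes from (a), then $t>\ell(m(z_{j-1}))\ge\ell(z_{j-1})$, because step $j-1$ was silent. In that case apply Claim 1 to $j-1$, and then add the index $j-1$ on the left and the position $\ell(z_{j-1})$ on the right. Both carry the value $z_{j-1}$.

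By (6), assigning positions in order of decreasing $z_i$ produces an injection $\pi:I\to[b,t)$ with $c(\pi(i))\ge z_i$ for all $i$. Among all such injections, take the one for which $(\pi(j_1),\dots,\pi(j-1))$ is lexicographically least.

Suppose $c(\pi(i))>m(z_i)$ for some $i$. Then $\pi(i)>2\ell(z_i)+n$, so $J(z_i)\subseteq[b,\pi(i))$. By (5), some $p\in J(z_i)$ is not assigned to any index below $i$. Move $i$ to $p$. If $p$ was assigned to an index $i'>i$, move $i'$ to the old position $\pi(i)$. This is allowed, as

$$z_{i'}\le c(p)\le m(z_i)<c(\pi(i)).$$

By (4) we also have $c(p)\ge z_i$. We have found a lexicographically smaller injection, a contradiction. □

**Claim 3.** *All computations of $h'$ on $T$ converge. For each round there is a sequence $\sigma$ of length $b$ with $h^c(\sigma)=e$ and $\mathrm{content}(\sigma)=\mathrm{content}(T[j_0])$. If there is a next round, its sequence extends $\sigma$ and contains an additional mind change of $h$.*

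**Proof.** For the first round take $\sigma=\emptyset$. Given $\sigma$, each computation in (a) has the form $h^c(\sigma\#^{t-b+1})$ and so converges. If (b) is reached, then $h(e,y,v)=h^c(\sigma\#^{\ell(v)-b}y)$ converges as well.

Suppose (c) is reached in step $j$. In both cases, pauses at positions in $[b,t)$ leave $e$ unchanged. Take $\pi$ from Claim 2. Extend $\sigma$ to a sequence $\sigma'$ of length $t$ by putting $T(i)$ at position $\pi(i)$, for $i\in[j_1,j)$, and pauses elsewhere. Each such step $i$ was silent and $c(\pi(i))\in[z_i,m(z_i)]$. Hence $h^c(\sigma')=e$.

The computation in (c) is therefore that of $h^c(\sigma'\rho)$. The sequence $\sigma'\rho$ has length $b'$ and the same content as $T[j+1]$, so the computation converges. Its first step, on $y$, is a mind change. Thus $\sigma'\rho$ serves for the next round. □

With infinitely many rounds, the sequences of Claim 3 would form a text for $L$ on which $h$ does not converge. So there is a last round; let $\sigma$ be its sequence. All steps $j\ge j_1$ are silent, and $h'$ stays in one state $(e,b,Q,0)$. It remains to show that $W_e=L$.

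Since $z_j$ tends to infinity, (a) shows that $h(e,\#,c(t))=e$ for all $t\ge b$. We extend $\sigma$ to a text for $L$. First put the at most $j_1$ elements of $Q$ at distinct positions of $J(z_{j_1})$. Then, for $j=j_1,j_1+1,\dots$, put $T(j)$ at an unused position of $J(z_j)$. This is possible by (5), as at most $j$ positions have been chosen before. All these positions are at least $b$, by Claim 1. Fill the remaining positions with pauses.

By (4) and the silence of all steps $j\ge j_1$, the learner $h$ keeps the conjecture $e$ on this text after $\sigma$. Hence $W_e=L$. □

We can now state the main result. For $c$ the identity, its second part includes the equality $\mathbf{It}[\mathrm{Id}]=\mathbf{It}[\vec{\mathrm R}^!]$ of [8, Theorem 4.5].

**Theorem 4.2.** *Let $c$ be a bounding counter. For every computable counter $d$,*

$$\mathbf{It}[c]\subseteq\mathbf{It}[d]\quad\Longleftrightarrow\quad d\text{ fits }N_c.$$

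*Furthermore, $\mathbf{It}[c]=\mathbf{It}[\mathrm R_{N_c}]=\mathbf{It}[\mathrm{Sub}(c)]$.*

**Proof.** We have

$$\mathbf{It}[c]=\mathbf{It}[\hat c]\subseteq\mathbf{It}[\mathrm R_{N_c}]\subseteq\mathbf{It}[\mathrm{Sub}(c)]\subseteq\mathbf{It}[c].$$

The first inclusion is Theorem 4.1 with $n=0$ and $f$ the identity. The second follows from (1), Lemma 2.2 and Lemma 2.3(ii). The third holds as $c\in\mathrm{Sub}(c)$.

If $d$ fits $N_c$, Theorem 4.1 gives $\mathbf{It}[c]\subseteq\mathbf{It}[d]$. If it does not, Theorem 3.1 gives a class in $\mathbf{It}[\mathrm R_{N_c}]=\mathbf{It}[c]$ that is not in $\mathbf{It}[d]$. □

Our first consequence identifies the computable counters that lose nothing.

**Corollary 4.3.** *A computable counter $d$ satisfies $\mathbf{It}[d]=\mathbf{It}[\mathrm{Id}]$ iff $d$ is injective on $[n,\infty)$ for some $n$.*

**Proof.** The inclusion $\mathbf{It}[d]\subseteq\mathbf{It}[\mathrm{Id}]$ always holds. By Lemma 2.3, the sequences obeying the capacity of the identity are exactly the strictly increasing ones. So a counter that fits this capacity is eventually injective. Conversely, if $d$ is injective on $[n,\infty)$, then $f(d(j))=j$ for $j\ge n$ defines a partial computable $f$. □

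For a monotone unbounded counter $c$, let

$$\mathrm{rep}(c)=\limsup_{v\to\infty}|c^{-1}(v)|\in\{1,2,\dots\}\cup\{\infty\}.$$

**Theorem 4.4.** *Let $c$ and $d$ be computable, monotone and unbounded. Then*

$$\mathbf{It}[c]\subseteq\mathbf{It}[d]\quad\Longleftrightarrow\quad\mathrm{rep}(d)\le\mathrm{rep}(c).$$

**Proof.** Passing to normal forms preserves monotonicity and $\mathrm{rep}$, so let $c$ and $d$ be normal.

Suppose $d$ fits $N_c$ by means of $f$. By Lemma 2.3, $f(z)$ tends to infinity and $|d^{-1}(z)|\le|c^{-1}(f(z))|$ for almost all $z$. Thus $\mathrm{rep}(d)\le\mathrm{rep}(c)$.

Conversely, suppose $\mathrm{rep}(d)\le\mathrm{rep}(c)$. There is a $z_0$ such that, for each $z\ge z_0$, infinitely many $v$ satisfy $|d^{-1}(z)|\le|c^{-1}(v)|$. Searching for such $v$, we compute values $f(z_0)<f(z_0+1)<\cdots$ with $|d^{-1}(z)|\le|c^{-1}(f(z))|$. Then $f$ maps a tail of $d$ to a subsequence of $c$, so $d$ fits $N_c$. □

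This settles all computable monotone counters, since the bounded ones have the power of $\mathbf{TxtItEx}$. Indeed, if $c(i)=v$ for all $i\ge n$, a learner without counter can start from $h^c(\#^n)$ and always supply $v$.

Next we derive the chain from the introduction.

**Theorem 4.5.** *For all $k\ge1$,*

$$\mathbf{It}[\vec{\mathrm R}]\subset\mathbf{It}[\mathrm R_\ge]\subset\mathbf{It}[\vec{\mathrm R}_\ge]\subset\mathbf{It}[\vec{\mathrm R}_{k+1}]\subset\mathbf{It}[\vec{\mathrm R}_k].$$

*A computable, monotone and unbounded counter $c$ has the power of $\vec{\mathrm R}_k$ if $\mathrm{rep}(c)=k$, and that of $\vec{\mathrm R}_\ge$ if $\mathrm{rep}(c)=\infty$.*

**Proof.** Let $c_k(i)=\lfloor i/k\rfloor$. Then $\vec{\mathrm R}_k=\mathrm{Sub}(c_k)$, so $\mathbf{It}[\vec{\mathrm R}_k]=\mathbf{It}[c_k]$ by Theorem 4.2.

Let $c_\infty$ be the monotone counter showing each $v$ exactly $v+1$ times, and let $\ell$ give its last occurrences. A counter in $\vec{\mathrm R}_\ge$ shows $v$ at most $v+1$ times, so $\vec{\mathrm R}_\ge\subseteq\mathrm{Sub}(c_\infty)$. Also $\ell\circ c_\infty\in\vec{\mathrm R}_\ge$. Theorem 4.2 and (1) give $\mathbf{It}[\vec{\mathrm R}_\ge]=\mathbf{It}[c_\infty]$. The last two proper inclusions and the final sentence of the theorem now follow from Theorem 4.4.

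The first inclusion holds by Theorem 2.1, as $\mathrm R_\ge\subseteq\mathrm R_{\sup=\infty}$. To see that it is proper, let $d$ be the counter $0,1,0,2,0,3,\dots$. It is unbounded, so $\mathbf{It}[\vec{\mathrm R}]\subseteq\mathbf{It}[d]$. It is not bounding, so $\mathbf{It}[\mathrm R_\ge]\not\subseteq\mathbf{It}[d]$ by Corollary 3.2.

The second inclusion holds as $\vec{\mathrm R}_\ge\subseteq\mathrm R_\ge$. Let $\zeta$ be the counter $1,0,2,1,3,2,\dots$. It is bounding, so $\mathbf{It}[\mathrm R_\ge]\subseteq\mathbf{It}[\zeta]$. If $\zeta$ fitted $N_{c_\infty}$ by means of $f$, then a tail of $f\circ\zeta$ would be monotone and unbounded, by Lemma 2.3. But $z+1$ occurs both before and after the last occurrence of $z$, so monotonicity forces $f(z+1)=f(z)$ for almost all $z$. Hence $\mathbf{It}[c_\infty]\not\subseteq\mathbf{It}[\zeta]$, and the inclusion is proper. □

Note the contrast with Theorem 2.1. Requiring monotonicity adds no power to unbounded counters, but it does add power to upper bounds.

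## 5. Small errors and counters

This section proves the statements of Section 1.1. By Theorem 4.2, we only have to decide which counters fit which capacities.

**Theorem 5.1.** *The computable counters of error at most $1$ have exactly five different learning powers. These are linearly ordered by inclusion.*

**Proof.** In such a counter, equal values are at most two positions apart. Suppose no value occurs both before $t$ and at a position $\ge t$. Then the positions of the value at $t$ form one of the sets $\{t\}$, $\{t,t+1\}$, $\{t,t+1,t+2\}$ and $\{t,t+2\}$. In the last case, the positions of the value at $t+1$ form $\{t+1\}$ or $\{t+1,t+3\}$.

It follows that the normal form splits computably into blocks, where later blocks have larger values and each block is, up to an additive constant, one of

$$w_1=0,\qquad w_2=00,\qquad w_3=101,\qquad w_4=000,\qquad w_5=0101.$$

Let the *rank* of the counter be the largest $k$ such that $w_k$ occurs infinitely often. Every rank is attained with error at most $1$: a block starting at position $t$ can be realized by adding $t$ to $w_1$, $w_2$ or $w_3$, and $t+1$ to $w_4$ or $w_5$.

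Let $c$ and $d$ be normal forms of such counters, where $c$ has rank $k$ and $d$ has rank at most $k$. We show that $d$ fits $N_c$. Discard finitely many initial blocks of $d$ so that only $w_1,\dots,w_k$ remain. Assign the remaining blocks, in order, to the $w_k$-blocks of $c$. Let $f$ translate each $w_k$-block of $d$ onto its target, and map each other block constantly to the least value $v$ of its target.

For each $a$, a renamed block has at most as many entries $\ge a$ as its target. So it suffices to verify (3) within one block and its target. This is clear for a translated block. For a constant block, we need its length to be at most the number of positions of the target up to and including the last $v$. For $k=2,3,4,5$ this number is $2,2,3,3$, while the length is at most $1,2,3,3$, respectively. Thus $\mathbf{It}[c]\subseteq\mathbf{It}[d]$.

It remains to separate consecutive ranks. Let $d_k$ be the normal counter all of whose blocks are $w_k$. By Lemma 2.3(i), for $k=1,2,3,4$, a sequence obeying $N_{d_k}$ takes each value at most $1,2,2,3$ times, respectively. Hence $d_2$ does not fit $N_{d_1}$, and $d_4$ does not fit $N_{d_3}$. For $k=2,4$ the sequence must also be monotone. A monotone renaming of a tail of $d_{k+1}$ is constant on each complete block, and so repeats a value $3$ or $4$ times, respectively. Hence $d_{k+1}$ does not fit $N_{d_k}$ in these cases either. □

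For error $2$ we use the following counters. Let $P=\{2,4,8,\dots\}$. For decidable $A\subseteq P$, let $\zeta_A$ be the concatenation, for $z=0,1,2,\dots$, of the blocks

$$\begin{cases}(z+1,\,z,\,z),&\text{if }z\in A;\\(z+1,\,z),&\text{otherwise.}\end{cases}$$

The last occurrence of $z$ is at the end of block $z$, so $\zeta_A$ is normal.

**Theorem 5.2.** *For decidable $A,B\subseteq P$,*

$$\mathbf{It}[\zeta_A]\subseteq\mathbf{It}[\zeta_B]\quad\Longleftrightarrow\quad B\setminus A\text{ is finite.}$$

**Proof.** If $B\setminus A$ is finite, then a tail of $\zeta_B$ is a subsequence of $\zeta_A$, and Theorem 4.2 applies.

Conversely, let $\zeta_B$ fit $N=N_{\zeta_A}$ by means of $f$ and $n$. Writing $\chi_A$ for the characteristic function of $A$, we have

$$N(v+2,v)=0,\qquad N(v,v)\le2+\chi_A(v)\le3.\tag{7}$$

Let $z$ be so large that block $z-2$ of $\zeta_B$ starts after position $n$. Between position $n$ and the last occurrence of $z$, excluding the latter, there are at least two occurrences of $z-1$, exactly $1+\chi_B(z)$ occurrences of $z$, and one occurrence of $z+1$. We apply (3) at the last occurrence of $z$.

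With $a=f(z)+2$, we obtain from (7) that $f(z+1)\le f(z)+1$.

With $a=f(z)$, we see that $f(z-1)\ge f(z)$ and $f(z+1)\ge f(z)$ cannot both hold, as there would be four earlier entries $\ge a$. So $f(z-1)\ge f(z)$ implies $f(z)>f(z+1)$. By induction this would give an infinite descending sequence of natural numbers. Hence $f(z-1)<f(z)$ for all large $z$.

Together, these facts yield an integer $s$ with $f(z)=z+s$ for all large $z$. Using $a=f(z)$ once more, we get

$$2+\chi_B(z)\le2+\chi_A(z+s).$$

Thus $z+s\in A$ for almost all $z\in B$. If $s=0$, we are done. If $s\ne0$, only finitely many pairs of powers of $2$ have difference $s$, so $B$ is finite. □

**Corollary 5.3.** *For every countable partial order $(X,\preceq)$ there are computable counters $c_x$, $x\in X$, of error at most $2$ such that*

$$\mathbf{It}[c_x]\subseteq\mathbf{It}[c_y]\quad\Longleftrightarrow\quad x\preceq y.$$

**Proof.** Since $P$ contains no two consecutive numbers, equal values of $\zeta_A$ are at most four positions apart. Therefore the counter

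$$i\mapsto2+\min\{t\mid\zeta_A(t)=\zeta_A(i)\}$$

has error at most $2$. Its normal form is $\zeta_A$.

The decidable subsets of $P$ modulo finite sets form a countable atomless Boolean algebra. Every nontrivial countable Boolean algebra embeds into such an algebra (see [7]). Moreover, every countable partial order embeds into the Boolean algebra generated by its principal down-sets. Apply this to the reverse of $\preceq$ and use Theorem 5.2. □

Finally, we pass from single counters to types.

**Corollary 5.4.** *There are counter types $S_X$, for $X\subseteq\mathbb N$, with $\mathbf{It}[\mathrm R_\ge]\subseteq\mathbf{It}[S_X]\subseteq\mathbf{It}[\mathrm{Id}]$ and*

$$\mathbf{It}[S_X]\subseteq\mathbf{It}[S_Y]\quad\Longleftrightarrow\quad Y\subseteq X.$$

**Proof.** Partition $P$ into infinite decidable sets $P_0,P_1,\dots$, and let

$$S_X=\{\zeta_\emptyset\}\cup\{\zeta_{P_k}\mid k\in X\}.$$

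As $\zeta_\emptyset\in S_X\subseteq\mathrm{Sub}(\zeta_P)$, Corollary 3.2 and Theorem 4.2 give

$$\mathbf{It}[\mathrm R_\ge]\subseteq\mathbf{It}[\zeta_P]\subseteq\mathbf{It}[S_X]\subseteq\mathbf{It}[\zeta_\emptyset]\subseteq\mathbf{It}[\mathrm{Id}].$$

If $Y\subseteq X$, then $S_Y\subseteq S_X$, and the inclusion follows from (1).

Otherwise let $k\in Y\setminus X$ and $A=P\setminus P_k$. Then $S_X\subseteq\mathrm{Sub}(\zeta_A)$, so $\mathbf{It}[\zeta_A]\subseteq\mathbf{It}[S_X]$. On the other hand, $\mathbf{It}[S_Y]\subseteq\mathbf{It}[\zeta_{P_k}]$. By Theorem 5.2, $\mathbf{It}[\zeta_A]\not\subseteq\mathbf{It}[\zeta_{P_k}]$, and so $\mathbf{It}[S_X]\not\subseteq\mathbf{It}[S_Y]$. □

## 6. Conclusion

The learning power of a bounding counter is determined by its capacity, which limits how many earlier items can have arrived with large counter values. An upper bound on the total number of earlier items is the weakest such information, and strict monotonicity is the strongest. The monotone counters between these extremes form a single chain, while counters of error 2 already realize every countable partial order.

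Two questions remain open here. Theorem 4.2 allows any computable counter on the right of the inclusion but needs a bounding counter on the left, and we do not have a criterion for two arbitrary computable counters. Also, the languages in Theorem 3.1 are not constructed to be uniformly decidable, and we do not know how much of the structure persists for indexed families.
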